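# How Many Version Spaces Does a Correlation Constraint Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nijssen and Kok relaxed the multi-class minimum $\chi^2$ constraint to a disjunction of minimum frequency constraints, whose solutions must afterwards be filtered. We ask how many version spaces are needed to express the constraint with no filtering. For an exact threshold the number can be linear in the number $N$ of examples. We therefore fix $0<\alpha<\beta<1$ and ask for all patterns with $\chi^2/N\ge\beta$ and none with $\chi^2/N\le\alpha$. For $d$ classes of equal size, the worst case over all databases is
$$\frac{2\ln d}{\ln K}+O_{\alpha,\beta}(1),\qquad K=\frac{\beta(2-\alpha)^2}{\alpha(4-4\beta+\alpha\beta)}.$$
For arbitrary class proportions we determine the worst case up to a factor depending on $\alpha$ and $\beta$. For information gain the number is bounded independently of the classes: the increases along a chain of refinements add up to at most one nat, and this constant is optimal. In contrast, every finite, nontrivial $f$-divergence statistic that admits the linear prune test of Nijssen and Kok for all class sizes shares the logarithmic lower bound, at thresholds below its value on a union of classes.

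## 1 Introduction

Inductive databases are best equipped for constraints that are monotonic or anti-monotonic. A conjunction of one constraint of each kind defines a *version space*, which can be stored by its most general and most specific elements [10]. De Raedt, Jaeger, Lee and Mannila [5] proposed to answer other queries by splitting them into version spaces. They called the smallest possible number of parts the *dimension* of the query.

Minimum correlation is an important constraint of neither kind. Nijssen and Kok [12] related it to frequency: for $\chi^2$ with $d$ classes, the best prune test based on class frequencies is a disjunction of just $d$ minimum frequency constraints. They also showed that their argument fails for information gain. Their disjunction is a relaxation, however. In one of their experiments it admits 150610 patterns, of which 42784 are correlated, and the others have to be removed by evaluating $\chi^2$.

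This leaves a question which, to our knowledge, has not been posed. *What is the dimension of a correlation constraint, and how does it depend on the classes?* Equivalently, how often can a pattern lose and regain its correlation while it is refined? Exact thresholds allow a number of changes proportional to the size of the database. Once patterns between two thresholds $\alpha<\beta$ may be treated either way, the size of the database drops out, and we obtain the following answers.

- For $\chi^2$ and $d$ equal classes, the worst-case dimension is $2\ln d/\ln K$, up to an additive constant depending on $\alpha$ and $\beta$. An explicit decomposition attains this bound.
- For arbitrary class proportions and fixed thresholds, its order is the number of scales at which unions of classes occur, which can be as large as $d$. This order is attained with minimum and maximum frequency constraints alone, if one derived database is added.
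- For information gain the dimension is $O(1/(\sqrt\beta-\sqrt\alpha))$, whatever the classes are. For small thresholds this is tight already with two classes.
- The measure that is easier to prune is thus harder to express. We show that, among divergence statistics, the linear prune test forces the logarithmic lower bound.

Section 2 defines the problem and treats exact thresholds. Section 3 decomposes $\chi^2$ by means of frequency constraints, and Section 4 finds the optimal decomposition. Section 5 considers other measures. Section 6 discusses related work and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Version Spaces in ROC Space

A database has $d\ge2$ classes of sizes $n_i\ge1$. We write $N=\sum_i n_i$, $p_i=n_i/N$, $p_{\min}=\min_ip_i$ and $p(T)=\sum_{i\in T}p_i$. Patterns are partially ordered. If $x\preceq y$, then $y$ *refines* $x$ and covers a subset of the examples covered by $x$.

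The *stamp point* $\mathbf a(x)\in[0,1]^d$ lists the fraction of each class that $x$ covers, so refinement decreases it in every coordinate. The indicator vector of a set $T$ of classes is $\mathbf 1_T$. We put
$$s=\sum_ip_ia_i,\qquad q=\sum_ip_ia_i^2,\qquad \phi^2=\frac{\chi^2}{N}=\frac{q-s^2}{s(1-s)}.$$
All our measures are set to $0$ at the corners $\mathbf 0$ and $\mathbf 1$, and are continuous elsewhere. The measure $\phi^2$ takes values in $[0,1]$ and is invariant under $\mathbf a\mapsto\mathbf 1-\mathbf a$. For $0<s<1$, the difference $\phi^2-\theta$ has the sign of $q-g_\theta(s)$, where
$$g_\theta(s)=\theta s+(1-\theta)s^2.$$

The linear prune test of [12, Theorems 1 and 2] rests on the fact that $\rho=\chi^2$ satisfies
$$\max_{\mathbf 0\le\mathbf a'\le\mathbf a}\rho(\mathbf a')=\max_i\rho(a_i\mathbf 1_{\{i\}}).\tag{1}$$
We call (1) the *axis property*.

A set $V$ of patterns is a *version space* if $x\preceq y\preceq z$ and $x,z\in V$ imply $y\in V$. In particular, if $A$ and $B$ are nondecreasing functions of the stamp point, then $\{A>\tau,\ B\le\tau'\}$ is a version space.

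**Definition 1.** Given a measure $\rho$ and thresholds $0<\alpha<\beta$, a pattern is *high* if $\rho\ge\beta$ and *low* if $\rho\le\alpha$. A *plan* is a family of version spaces whose union contains every high pattern and no low pattern. The *dimension* is the smallest size of a plan. We denote by $\Delta_\rho(\mathbf p)$ the supremum of the dimension over all pattern languages and all databases with class proportions $\mathbf p$.

The exact query $\rho\ge\theta$ is treated in the same way, with every pattern that is not high counted as low. An *alternating chain of length $k$* is a sequence $x_1\prec y_1\prec x_2\prec\dots\prec y_{k-1}\prec x_k$ with all $x_j$ high and all $y_j$ low. For exact queries the next lemma is due to [5].

**Lemma 1.** *The dimension equals the greatest length of an alternating chain.*

*Proof.* A version space without low patterns contains at most one $x_j$ of an alternating chain. Conversely, let the rank of a high pattern be the greatest length of an alternating chain ending in it. Let $V_j$ consist of all $y$ with $x\preceq y\preceq x'$ for some high $x,x'$ of rank $j$. This is a version space. It contains no low $y$, since otherwise $x'$ would have a greater rank than $x$. $\square$

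For lower bounds it is enough to work with points. A *strict chain of length $k$* is a sequence $\mathbf x_1\ge\mathbf y_1\ge\dots\ge\mathbf x_k$ in $[0,1]^d$ with $\rho(\mathbf x_j)>\beta$ and $\rho(\mathbf y_j)<\alpha$.

**Lemma 2.** *Every decreasing sequence of points whose $i$th coordinates are multiples of $1/n_i$ is the sequence of stamp points of a chain of itemsets in some database with class sizes $n_i$. A strict chain of length $k$ implies $\Delta_\rho(\mathbf p)\ge k$.*

*Proof.* If the $j$th point is $\mathbf a$, put item $j$ in the first $a_in_i$ examples of class $i$. Then $\{1,\dots,j\}$ has stamp point $\mathbf a$. Given a strict chain, round its coordinates down to multiples of $1/n_i$. This preserves the order and, for large $N$, the strict inequalities. $\square$

Two classes suffice to show why a tolerance is needed: a chain can follow an isometric in ROC space as a staircase.

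**Theorem 1.** *Let $0<\theta<1$. The exact query $\phi^2\ge\theta$ always has dimension at most $N/2$. For every sufficiently large even $N$, there is an itemset database with two equal classes on which its dimension is at least $(1-\sqrt\theta)N/30$.*

*Proof.* See Appendix A.1.

## 3 Slicing by Frequency

In this section and the next, $0<\alpha<\beta<1$ and the measure is $\phi^2$.

The number $s$ is the frequency of a pattern in the database. The number $q$ is also a frequency. Form a *pair database* consisting of all ordered pairs of examples from the same class, where a pair from class $i$ has weight $1/(Nn_i)$. A pattern covers a pair if it covers both members. The total weight covered is then $q$.

For $0<\sigma<1$ we define the *slice*
$$W_\sigma=\{s\le\sigma,\ q>g_\alpha(\sigma)\}.$$
It is the conjunction of a maximum and a minimum frequency constraint. Let $\ell(s)=\ln(s/(1-s))$.

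**Lemma 3.** *No slice contains a low pattern. The high patterns with $\ell(s)$ in a given interval of length $\lambda$ are covered by at most $1+3\lambda/(\beta-\alpha)$ slices.*

*Proof.* In $W_\sigma$ we have $0<s<1$ and $q>g_\alpha(\sigma)\ge g_\alpha(s)$, so $\phi^2>\alpha$.

Let $\varepsilon=(\beta-\alpha)/3$, and consider a high pattern with $0\le\ell(\sigma)-\ell(s)\le\varepsilon$. Then
$$\sigma-s\le(e^\varepsilon-1)s(1-\sigma)<\tfrac12(\beta-\alpha)s(1-s).$$
Since $g_\alpha'\le2$, we get
$$g_\alpha(\sigma)<g_\alpha(s)+(\beta-\alpha)s(1-s)=g_\beta(s)\le q.$$
So the pattern is in $W_\sigma$. Now space the values $\ell(\sigma)$ at distance $\varepsilon$, starting from the right end of the interval. $\square$

It remains to find out which frequencies a high pattern can have. Sort the classes so that $p_1\ge\dots\ge p_d$, and consider the tail sums $P_j=p_j+\dots+p_d$.

**Definition 2.** The *number of scales* $L(\mathbf p)$ is the number of intervals $(2^{-k-1},2^{-k}]$, $k=0,1,\dots$, that contain a tail sum.

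For equal classes $L=1+\lfloor\log_2d\rfloor$. For $\mathbf p=(\frac12,\frac14,\dots,2^{1-d},2^{1-d})$ we have $L=d$.

**Theorem 2.** *There are positive constants $C_1,C_2$, depending only on $\alpha$ and $\beta$, such that for all $\mathbf p$*
$$C_1L(\mathbf p)\le\Delta_{\phi^2}(\mathbf p)\le C_2L(\mathbf p).$$
*The upper bound is attained by a plan of slices that depends only on $\mathbf p$, $\alpha$ and $\beta$.*

*Proof.* For a high pattern let $S=\{i:a_i\ge\beta/2\}$. Then $\beta s\le q\le\beta s/2+p(S)$ and $s\ge\beta p(S)/2$. In particular $S$ is not empty.

Some tail sum $P$ satisfies $p(S)\le P\le2p(S)$. Indeed, let $P_j$ be the largest tail sum not exceeding $p(S)$. If $P_j<p(S)$, then $S$ contains a class with index below $j$. Hence $p(S)<P_{j-1}=p_{j-1}+P_j\le2p(S)$.

It follows that $\beta P/4\le s\le2P/\beta$. So the high patterns with $s\le\frac12$ have $\ell(s)$ in one of $L$ fixed intervals of length at most $\ln(32/\beta^2)$. By symmetry the same holds for $s\ge\frac12$. Lemma 3 gives the upper bound.

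For the lower bound, note that $P_2,\dots,P_d$ meet at least $L/2$ of the dyadic intervals. Choose an integer $m$ with $2^{1-m}\le\alpha^2/4$, and keep every $m$th of these intervals. This gives $k\ge L/(2m)$ nonempty proper sets of classes $T_1\supset\dots\supset T_k$ with $p(T_{j+1})\le\alpha^2p(T_j)/4$. Put
$$\mathbf x_j=\mathbf 1_{T_j},\qquad \mathbf y_j=\mathbf 1_{T_{j+1}}+\tfrac\alpha2\mathbf 1_{T_j\setminus T_{j+1}}.\tag{2}$$
Then $\phi^2(\mathbf x_j)=1$. At $\mathbf y_j$ we have
$$q-\alpha s=(1-\alpha/2)^2p(T_{j+1})-\alpha^2p(T_j)/4<0,$$
so $\phi^2(\mathbf y_j)<\alpha$. This is a strict chain. $\square$

The chain (2) shows where the growth comes from. A pattern that covers a union of classes has the maximal $\chi^2$ value, however small that union is. Thinning out most of these classes destroys the correlation, and dropping them altogether restores it.

## 4 The Optimal Decomposition for $\chi^2$

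Each round of (2) shrinks the set of fully covered classes by a constant factor. We now determine the smallest factor with which such rounds can be repeated indefinitely. Let
$$c=\frac\alpha2,\qquad\gamma=\frac{1-\beta}{\beta},\qquad K=\frac{(1-c)^2}{c^2+\alpha\gamma}=\frac{\beta(2-\alpha)^2}{\alpha(4-4\beta+\alpha\beta)}.$$
The number $\mu=K\alpha/\beta$ exceeds $1$, because
$$(2-\alpha)^2-(4-4\beta+\alpha\beta)=(\beta-\alpha)(4-\alpha)>0.$$
Thus $K>\mu>1$.

For rare patterns, being low is nearly the same as $\sum_ip_i(a_i^2-\alpha a_i)\le0$. We split the parabola in this sum at its minimum. Writing $t^+=\max(t,0)$, let
$$u(t)=\big((t-c)^+\big)^2,\qquad v(t)=c^2-\big((c-t)^+\big)^2.$$
Both functions are nondecreasing, and $u(t)-v(t)=t^2-\alpha t$. The next inequality relates this split to the other threshold.

**Lemma 4.** *For $0\le t\le1$ we have $u(t)-Kv(t)\ge\mu(t^2-\beta t)$.*

*Proof.* On $[0,c]$ the difference between the two sides is $(K-\mu)t^2\ge0$. On $[c,1]$ it is a concave quadratic, since $\mu>1$. It is nonnegative at $c$, and at $1$ it equals $(1-c)^2-K(c^2+\alpha\gamma)=0$. $\square$

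**Theorem 3.** *For all class proportions,*
$$\Delta_{\phi^2}(\mathbf p)\le\frac{2\ln(1/p_{\min})}{\ln K}+O_{\alpha,\beta}(1).$$

*Proof.* Define the nondecreasing functions
$$A=\sum_ip_iu(a_i),\qquad B_0=\sum_ip_iv(a_i),\qquad B=B_0+(1-\alpha)s^2.$$
Since $A-B=q-g_\alpha(s)$, the version space $V_\tau=\{A>\tau,\ B\le\tau\}$ contains no low pattern, for any $\tau$. From $c^2t\le v(t)\le\alpha t$ we obtain $c^2s\le B_0\le B\le s$.

Consider a high pattern. It has $q\ge\beta s$, so Lemma 4 gives $A\ge KB_0$. Moreover,
$$B\le B_0+s^2\le B_0(1+B/c^4).$$
Hence $1/A\le(1/B+c^{-4})/K$. With $\kappa=c^{-4}/(K-1)$, this reads
$$\frac1A-\kappa\le\frac1K\Big(\frac1B-\kappa\Big).\tag{3}$$
Note that $\kappa>1$, since $K<c^{-2}$.

Suppose first that $s\le1/(\kappa+1)$. Then $1/B-\kappa\ge1$, so there is an integer $j\ge0$ with $K^j\le1/B-\kappa<K^{j+1}$. By (3), the pattern lies in $V_{\tau_j}$, where
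$$\tau_j=\frac1{\kappa+K^j}.$$
As $\beta s\le q\le s\max_ia_i$, some class has $a_i\ge\beta>c$. Therefore $B\ge c^2p_{\min}$ and $j\le\log_K(1/(c^2p_{\min}))$.

The high patterns with $1-s\le1/(\kappa+1)$ are covered by the images of the same sets under $\mathbf a\mapsto\mathbf 1-\mathbf a$. These images are again version spaces without low patterns. All remaining high patterns have $|\ell(s)|\le\ln\kappa$, and we cover them by Lemma 3. The size of the plan is at most
$$2\log_K\frac{4}{\alpha^2p_{\min}}+3+\frac{6\ln\kappa}{\beta-\alpha}.\qquad\square$$

For equal classes, no plan improves on this by more than an additive constant in the worst case.

**Theorem 4.** *If $p_1=\dots=p_d=1/d$, then*
$$\Delta_{\phi^2}(\mathbf p)=\frac{2\ln d}{\ln K}+O_{\alpha,\beta}(1).$$
*The lower bound holds on itemset databases with $O_{\alpha,\beta}(\log d)$ items and sufficiently large classes.*

*Proof.* See Appendix A.2.

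The extremal chain improves (2) in two ways. It keeps a faint background frequency in most classes, which lowers the high points from $1$ to just above $\beta$ and makes the low points cheaper to reach. It also oscillates among very frequent patterns before it does so among rare ones, which accounts for the factor $2$.

As an example, $\alpha=\frac12$ and $\beta=\frac34$ give $K=27/11$. Asymptotically, each doubling of the number of classes then costs about $1.54$ version spaces.

## 5 Other Correlation Measures

We measure information gain in nats. With $h$ the binary entropy,
$$I=h(s)-\sum_ip_ih(a_i)=\sum_ip_iD(a_i\|s),\qquad D(t\|s)=t\ln\frac ts+(1-t)\ln\frac{1-t}{1-s}.$$
Split the last sum as $I=I_++I_-$, where $I_+$ collects the classes with $a_i>s$ and $I_-$ those with $a_i<s$.

**Theorem 5.** *For all class proportions, $s+I_+$ and $s-I_-$ are nondecreasing functions of the stamp point. Consequently, the increases of $I$ along any chain of refinements add up to at most $1$. No smaller constant is valid for all $d$.*

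*Proof.* See Appendix A.3.

Information gain is therefore the difference of two anti-monotonic quantities with values in $[0,1]$, and a plan follows at once. For $\tau\in[0,1)$ a multiple of $\beta-\alpha$, take the version space
$$\{s+I_+>\tau+\alpha,\quad s-I_-\le\tau\}.$$
It contains no low pattern. A high pattern belongs to the one with the smallest $\tau\ge s-I_-$. Hence $\Delta_I(\mathbf p)\le\lceil1/(\beta-\alpha)\rceil$. For small thresholds we can determine the correct order.

**Theorem 6.** *For all $\mathbf p$ and $0<\alpha<\beta$,*
$$\Delta_I(\mathbf p)\le\frac{\sqrt2\,\pi}{\sqrt\beta-\sqrt\alpha}.$$
*For two equal classes and $\beta<1/32$, we have $\Delta_I(\mathbf p)\ge1/\big(10(\sqrt\beta-\sqrt\alpha)\big)$.*

*Proof.* See Appendix A.4.

So $\chi^2$ has the axis property and unbounded dimension, while information gain lacks the axis property [12] and has bounded dimension. One may hope for a statistic with both advantages.

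Let $f:[0,\infty)\to\mathbb R$ be continuous, convex and not affine, with $f(1)=0$. The associated *divergence statistic* [4] is
$$\rho_f=\frac1N\sum E\,f(O/E).$$
The sum runs over the $2d$ cells of the contingency table, with observed counts $O$ and expected counts $E$. The choices $f(t)=(t-1)^2$ and $f(t)=t\ln t$ give $\phi^2$ and $I$.

**Theorem 7.** *Suppose that $\rho_f$ has the axis property for three classes of arbitrary sizes. Then $\rho_f(\mathbf 1_T)$ equals a constant $\rho^*>0$ for all $d$, all $\mathbf p$ and all nonempty proper sets $T$ of classes. For $0<\alpha<\beta<\rho^*$ there is a constant $C>0$, depending only on $f$ and $\alpha$, such that $\Delta_{\rho_f}(\mathbf p)\ge C\,L(\mathbf p)$ for all $\mathbf p$.*

*Proof.* Adding a multiple of $t-1$ to $f$ does not change $\rho_f$, so we may assume $f\ge0$. We have $\rho_f(\mathbf 1_T)=U(p(T))$, where
$$U(s)=s^2f\Big(\frac1s\Big)+(1-s)^2f\Big(\frac1{1-s}\Big)+2s(1-s)f(0).$$
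The axis property at $(1,1,0)$ gives $U(s+t)\le\max\{U(s),U(t)\}$ for rational $s,t>0$ with $s+t<1$. Since $U(s)=U(1-s)$, the inequality also holds for $s,t\in(0,1)$ with $s+t>1$, if the sum is taken modulo $1$.

Let $m$ be prime. Each of $1/m,\dots,(m-1)/m$ generates all the others by repeated addition modulo $1$, so $U$ is constant on these points. By continuity, $U$ equals a constant $\rho^*$ on $(0,1)$. If $\rho^*$ were $0$, then $f$ would vanish at $0$ and on $[1,\infty)$, hence everywhere. So $\rho^*>0$.

The formula for $U$ gives $f(t)\le\rho^*t^2$ for $t>1$. Together with convexity on $[0,2]$, this yields $f(t)\le C'(|t-1|+(t-1)^2)$ for some $C'$. By Cauchy–Schwarz, $\rho_f\le C'(\phi+\phi^2)$.

Choose $\alpha'\in(0,1)$ with $C'(\sqrt{\alpha'}+\alpha')\le\alpha$. The chain (2), built for $\alpha'$, is then a strict chain for $\rho_f$. $\square$

## 6 Related Work

Version spaces go back to Mitchell [10]. The dimension of an inductive query and its description by alternating chains are due to De Raedt et al. [5]; see also Lee and De Raedt [8]. Those papers study Boolean combinations of given monotonic and anti-monotonic predicates. A correlation constraint does not come in that form, and we know of no earlier estimate of its dimension. Counting alternations along chains to measure non-monotonicity is older, and appears in Markov's work on negations in circuits [9].

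Bay and Pazzani [1], Morishita and Sese [11], Nijssen and Kok [12] and Grosskreutz et al. [7] bound the correlation that refinements of a pattern can reach. Such a bound yields an anti-monotonic superset of the answer. It does not control how often a chain enters and leaves the answer. Nijssen, Guns and De Raedt [13] strengthen the bounds by also using examples that must remain covered. Our lower bounds are independent of the pruning method, since they concern the answer set itself.

Soulet and Crémilleux [14] and Cerf et al. [3] build constraints from monotonic ingredients in order to derive prune tests. We use a similar representation to count version spaces. The split in Section 4 is the Jordan decomposition of a parabola; the new step is Lemma 4, together with the chain showing that its constant is exact. Pairs of examples were used by Boley et al. [2] to sample patterns according to squared frequency. The two standard inequalities for $D$ used in Appendix A.4 can be found in [6].

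## 7 Conclusions

With a fixed tolerance, a $\chi^2$ query can be written as a union of version spaces whose number is independent of the size of the database. We determined the worst case up to an additive constant for equal classes, and up to a constant factor for all class proportions. Information gain needs only a bounded number. Theorem 7 shows that the two measures lie on opposite sides of a trade-off between linear pruning and bounded dimension.

The dimension counts subqueries. It does not bound the size of their borders or the time needed to compute them, and particular databases may need fewer subqueries than the worst case. It remains open whether the constant $2/\ln K$ can be reached with frequency constraints in simple derived databases, and what the sharp constant in Theorem 6 is.

## A Proofs

### A.1 Proof of Theorem 1

The $2k-1$ patterns of an alternating chain of length $k$ have distinct supports in $\{1,\dots,N-1\}$. Hence $k\le N/2$.

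For the lower bound let $N=2n$. Consider a pattern covering $i$ examples of the first class and $j$ of the second, and put $t=i+j$. Then $\phi^2=(i-j)^2/(t(N-t))$. Define
$$b(t)=\sqrt{\theta t(N-t)},\qquad z=i-j-b(t).$$
Start at $i=\lceil(1+\sqrt\theta)n/2\rceil$ and $j=n-i$, where $0\le z<2$. Perform $m=\lfloor(1-\sqrt\theta)n/3\rfloor$ steps. In each step, decrease $i$ by one if $z\ge0$, and otherwise decrease $j$ by one. For large $n$ both counts remain nonnegative.

Throughout, $2n/3\le t\le n$, and on this range $0\le b'(t)<\frac12$. A step of the first kind therefore lowers $z$ by an amount in $(\frac12,1]$. A step of the second kind raises it by an amount in $[1,\frac32)$. So $z$ stays in $[-1,2)$. It is nonnegative at no more than four consecutive points, and never negative at two consecutive points.

Points with $z\ge0$ are high. Points with $-1\le z<0$ have $|i-j|<b(t)$ for large $n$, so they are low. The $m+1$ points thus contain at least $(m+1)/5\ge(1-\sqrt\theta)N/30$ runs of high points. Lemmas 1 and 2 complete the proof. $\square$

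### A.2 Proof of Theorem 4

The upper bound is Theorem 3. In the lower bound, all constants depend only on $\alpha$ and $\beta$, and we may assume that $d$ is large.

Let $0<\delta\le\beta/4$ be a constant to be fixed below, and put $r_0=\lfloor\delta d\rfloor$. Partition the classes into two sets $T_0,T_0^*$ of size $r_0$ and a remainder $Z$. Then $z=p(Z)\ge\frac12$.

*The background frequency.* For $0<R\le\beta/4$, let $m(R)$ be the positive solution of $g_\beta(m)=R$. Then $m\le R/\beta\le\frac14$ and $m=R/\beta+O(R^2)$. Define
$$\eta(R)=\frac{m-R}{z}=\frac{(1-\beta)m(1-m)}{z}.$$
This function is positive, increasing and at most $\frac12$. It satisfies $z\eta(R)=\gamma R+O(R^2)$, uniformly in $z\in[\frac12,1]$.

*The rare half of the chain.* Given nonempty sets $T_0\supset T_1\supset\cdots$, write $r_j=|T_j|$, $R_j=r_j/d$ and $\eta_j=\eta(R_j)$. Put
$$\mathbf x_j=\mathbf 1_{T_j}+\eta_j\mathbf 1_Z,\qquad \mathbf y_j=\mathbf 1_{T_{j+1}}+c\,\mathbf 1_{T_j\setminus T_{j+1}}+\eta_j\mathbf 1_Z.$$
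Then $\mathbf x_j\ge\mathbf y_j\ge\mathbf x_{j+1}$. At $\mathbf x_j$ we have $s=m(R_j)$ and $q>R_j=g_\beta(s)$, so $\phi^2>\beta$. At $\mathbf y_j$,
$$\begin{aligned}q-\alpha s&=(1-c)^2R_{j+1}-c^2R_j-z\eta_j(\alpha-\eta_j)\\&=(1-c)^2R_{j+1}-(c^2+\alpha\gamma)R_j+O(R_j^2).\end{aligned}$$
By the definition of $K$, there is a constant $C>0$, independent of $\delta$, such that $\phi^2(\mathbf y_j)<\alpha$ whenever $R_{j+1}\le R_j(1-CR_j)/K$. Fix $\delta=\min\{\beta/4,\ 1/(2C)\}$ and choose
$$r_{j+1}=\lfloor r_j(1-CR_j)/K\rfloor.$$
Stop at the first index $J$ with $r_J<4K$.

*Its length.* For $j<J$ we have $2\le r_{j+1}\le r_j/K$ and
$$r_{j+1}\ge\frac{r_j}{K}(1-CR_j)\Big(1-\frac{2K}{r_j}\Big).$$
Both $CR_j$ and $2K/r_j$ are at most $\frac12$. Therefore
$$\ln\frac{r_j}{r_{j+1}}\le\ln K+2CR_j+\frac{4K}{r_j}.$$
Summed over $j<J$, each of the last two terms is bounded by a geometric series with sum $K/(K-1)$. Hence
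$$J\ln K\ge\ln(r_0/r_J)-O(1)\ge\ln d-O(1).$$

*The frequent half.* Construct $\mathbf x_j^*$ and $\mathbf y_j^*$ in the same way, using $T_0^*$ in place of $T_0$ and the same set $Z$. Consider the sequence
$$\mathbf 1-\mathbf x_J^*\ge\mathbf 1-\mathbf y_{J-1}^*\ge\dots\ge\mathbf 1-\mathbf x_1^*\ge\mathbf 1-\mathbf y_0^*\ge\mathbf x_0\ge\mathbf y_0\ge\dots\ge\mathbf x_J.$$
Only the inequality $\mathbf 1-\mathbf y_0^*\ge\mathbf x_0$ needs checking. On $T_0$ both sides are $1$, on $T_0^*$ the right side is $0$, and on $Z$ it says $1-\eta_0\ge\eta_0$.

By the symmetry of $\phi^2$, the sequence is a strict chain of length $2J+1\ge2\ln d/\ln K-O(1)$. Lemma 2 realizes it with $4J+1=O(\log d)$ items. $\square$

### A.3 Proof of Theorem 5

The function $D(t\|s)$ and its gradient vanish at $t=s$, so $I_+$ and $I_-$ are continuously differentiable on $(0,1)^d$. They are continuous on $[0,1]^d$; at the two corners this follows from $0\le I_\pm\le h(s)$. It therefore suffices to prove monotonicity in the open cube.

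Put
$$w=\frac{\sum_ip_i(a_i-s)^+}{s(1-s)}=\frac{\sum_ip_i(s-a_i)^+}{s(1-s)}.$$
We have $\partial_tD=\ell(t)-\ell(s)$ and $\partial_sD=(s-t)/(s(1-s))$. Hence
$$\begin{aligned}\frac{\partial I_+}{\partial a_k}&=p_k\big[(\ell(a_k)-\ell(s))^+-w\big]\ge-p_kw,\\ \frac{\partial I_-}{\partial a_k}&=p_k\big[w-(\ell(s)-\ell(a_k))^+\big]\le p_kw.\end{aligned}\tag{4}$$
Since $(a_i-s)^+\le a_i(1-s)$, we have $w\le1$. As $\partial s/\partial a_k=p_k$, both $s+I_+$ and $s-I_-$ are nondecreasing.

Both functions equal $0$ at $\mathbf 0$ and $1$ at $\mathbf 1$, and their difference is $I$. In a refinement step, $I$ rises by at most the amount by which $s-I_-$ falls. So the increases add up to at most $1$.

For sharpness take $d$ equal classes. For $1\le k<d$ put $\sigma=k/d$ and
$$\mathbf x_k=\mathbf 1_{\{1,\dots,k\}},\qquad\mathbf y_k=\mathbf x_k+\sigma\mathbf 1_{\{k+1\}}.$$
These points form a chain $\mathbf y_{d-1}\ge\mathbf x_{d-1}\ge\dots\ge\mathbf y_1\ge\mathbf x_1$, which is realized by Lemma 2. By concavity of $h$,
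$$\begin{aligned}I(\mathbf x_k)-I(\mathbf y_k)&=h(\sigma)-h(\sigma+\sigma/d)+h(\sigma)/d\\&\ge\frac{h(\sigma)-\sigma h'(\sigma)}{d}=-\frac{\ln(1-\sigma)}{d}.\end{aligned}$$
The increases add up to at least $\frac1d\ln(d^d/d!)$, which tends to $1$. $\square$

### A.4 Proof of Theorem 6

*Upper bound.* For $0<t<s<1$,
$$D(t\|s)=\int_t^s\frac{r-t}{r(1-r)}\,dr\ge\frac{(s-t)^2}{2s(1-t)}.$$
By Cauchy–Schwarz,
$$\Big(\sum_ip_i(s-a_i)^+\Big)^2\le2I_-\sum_ip_is(1-a_i)=2I_-\,s(1-s).$$
Thus $w\le\sqrt{2I_-/(s(1-s))}$. By symmetry the same bound holds with $I_+$.

Let $\psi(s)=\sqrt2\arcsin\sqrt s$, so that $\psi'(s)=1/\sqrt{2s(1-s)}$. By (4), the functions $\psi(s)+\sqrt{I_++\varepsilon}$ and $\psi(s)-\sqrt{I_-+\varepsilon}$ are nondecreasing for every $\varepsilon>0$, and hence also for $\varepsilon=0$.

So each of $\sqrt{I_+}$ and $\sqrt{I_-}$ is the difference of two nondecreasing functions that run from $0$ to $\pi/\sqrt2$. Along any chain, each has total variation at most $\sqrt2\pi$. Since $\sqrt I$ is the Euclidean norm of $(\sqrt{I_+},\sqrt{I_-})$, its total variation is at most $2\sqrt2\pi$.

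Take the stamp points of an alternating chain of length $k$, and add $\mathbf 1$ and $\mathbf 0$ at the ends. Along this sequence, $\sqrt I$ has total variation at least $2k(\sqrt\beta-\sqrt\alpha)$. Lemma 1 gives the bound.

*Lower bound.* Choose $0<\alpha'<\alpha$ and $\beta<\beta'<1/32$, and put $\varepsilon=\sqrt{\beta'}-\sqrt{\alpha'}$. Work in the region $\frac14\le a_2<a_1\le\frac34$. Pinsker's inequality and the inequality $I\le\phi^2$ give
$$\tfrac12(a_1-a_2)^2\le I\le\tfrac43(a_1-a_2)^2.$$
Since $\ell'\ge4$, both $\partial I/\partial a_1$ and $-\partial I/\partial a_2$ are at least $a_1-a_2$. Consequently both $\partial\sqrt I/\partial a_1$ and $-\partial\sqrt I/\partial a_2$ are at least $\sqrt3/4$.

Start at $(\frac34,\frac34)$ and lower $a_2$ until $I=\beta'$. This happens while $a_2>\frac12$. Then repeat the following round:

1. Lower $a_1$ until $I=\alpha'$. This happens before $a_1$ reaches $a_2$.
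2. Lower $a_2$ until $I=\beta'$.

A round lowers $a_2$ by at most $4\varepsilon/\sqrt3$. So at least $\lfloor\sqrt3/(16\varepsilon)\rfloor$ rounds can be completed within the region, and we obtain a strict chain of length at least $\sqrt3/(16\varepsilon)$. As $\sqrt3/16>1/10$, the claim follows by taking $\alpha'$ and $\beta'$ close enough to $\alpha$ and $\beta$. $\square$
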